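# Stalling of the Method of Conjugate Subgradients with Constrained Memory near the Ridge of a Minimax Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Nurminskii–Tien method of conjugate subgradients is studied on regular strongly convex minimax problems, that is, on problems whose active pieces meet nondegenerately along a ridge of positive dimension. On each such problem, if the iterates miss the ridge, a restart at a small error $\varepsilon$ is followed by at least $\theta A^{-N}/\varepsilon$ iterations with little motion along the ridge. Here $N$ is the memory size, $A$ depends only on the problem, and $\theta$ is the relative size of the tangential component of the deviation from the solution. If at least three pieces are active, then for any fixed memory size, restart thresholds and initial point, a Baire-generic small $C^2$ perturbation of the problem makes the series of errors diverge. In particular, convergence is not linear. An explicit function of four variables has the same property for all memory sizes, all thresholds and almost all initial points, provided that ties in the choice of the subgradient are resolved by a vertex rule. All results assume exact arithmetic and exact line search.

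## 1. INTRODUCTION

We study the rate at which conjugate subgradients solve the minimax problem

$$\min_{x\in E} f(x)=f(x^\star)=f_\star,\qquad f(x)=\max_{0\le i\le \ell}\phi_i(x).\tag{1}$$

Here $E$ is an $n$-dimensional Euclidean space with scalar product $x\cdot y$, and the pieces $\phi_i$ are strongly convex and twice continuously differentiable. The error of an iterate $x^t$ is $\varepsilon_t=f(x^t)-f_\star$.

Conjugate subgradient methods go back to Wolfe [1] and Lemaréchal [2]. They search along the shortest vector in the convex hull of a packet of subgradients. Nurminskii and Tien [3] limited the packet to $N+1$ vectors, with $N$ independent of the accuracy, and gave a convergence theorem for strongly convex functions. On the piecewise-quadratic problem `maxquad`, which has the form (1), they observed approximately linear convergence. They also observed that the flat portions of the error graph did not lengthen near the solution. We ask whether these observations can be turned into theorems.

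There are reasons to expect so. The projected subgradient method with averaging guarantees only the error $O(1/t)$ [4], but several recent methods do much better on (1). Under nondegeneracy assumptions, the method of Han and Lewis [5] is locally linearly convergent. The method of Davis and Jiang [6] locally needs $O(\log^3(1/\varepsilon))$ oracle calls, although it computes shortest vectors only of segments. Lin and Zhang [7] proved linear convergence of a proximal bundle method whose bundle is periodically compressed much as in [3], provided that the memory is at least the number of pieces.

The known negative results concern other settings. Powell [8] showed that the Fletcher–Reeves method can jam: a direction almost orthogonal to the gradient gives a short step and then another such direction. Worst-case estimates for smooth conjugate gradient methods were obtained in [9], and the failure of limited-memory BFGS on a special nonsmooth function was analyzed in [10]. Bethke, Griewank and Walther [11] studied stationarity of the limit points of a Wolfe-type method for semismooth functions. We know of no published lower bound for the method of [3] on problems (1).

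We show that jamming of Powell's type occurs with a packet of any fixed size. It needs no specially designed function, and there are three results.

- Theorem 1 applies to every regular problem, as defined in Section 2, and every run that misses the ridge. A restart at a small error $\varepsilon$ costs at least of order $1/\varepsilon$ iterations, unless the deviation from $x^\star$ is almost normal to the ridge.
- Theorem 2 treats regular problems with at least three active pieces. For fixed parameters and initial point, $\sum_t\varepsilon_t=\infty$ for a Baire-generic small $C^2$ perturbation of the problem.
- Theorem 3 gives one explicit function with $\sum_t\varepsilon_t=\infty$ for all parameters and almost all initial points, under a vertex rule for ties. Under the same rule, it gives a maximum of three quadratics on which an eightfold reduction of the error $\varepsilon$ can take order $1/\varepsilon$ iterations.

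Divergence of $\sum_t\varepsilon_t$ excludes linear convergence and every bound $O(t^{-1-\alpha})$ with $\alpha>0$. In these cases the method does not improve even on the exponent of the subgradient method.

## 2. THE METHOD AND THE CLASS OF PROBLEMS

The parameters of the method of [3] are an integer $N\ge1$ and positive thresholds $\delta_r\to0$. We write it as follows.

**Initialization.** Choose $x^0$ and $g^0\in\partial f(x^0)$. Put $G_0=\{g^0\}$ and $r=t=0$.

*Step 1.* Find the shortest vector $p^t$ of $\operatorname{co}G_t$. If $\|p^t\|\le\delta_r$, make a *restart*: increase $r$ by one, put $G_t=\{g^t\}$, and repeat this step.

*Step 2.* Find the minimizer $x^{t+1}=x^t-\lambda_tp^t$ of $f$ on the line through $x^t$ with direction $p^t$. Choose $g^{t+1}\in\partial f(x^{t+1})$ with $g^{t+1}\cdot p^t=0$.

*Step 3.* If $N$ line searches have been made since the last restart or compression, make a *compression* $G_{t+1}=\{p^t,g^{t+1}\}$. Otherwise put $G_{t+1}=G_t\cup\{g^{t+1}\}$. Increase $t$ by one and return to Step 1.

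Thus our restart is the full update of [3], and our compression is Step 4 of [3]. The instant $t=0$ counts as a restart. Below, $p^t$ and $G_t$ denote the values on leaving Step 1, so that $p^t\ne0$. If $g^t=0$, the method stops, and we put $x^j=x^\star$ for $j\ge t$.

The instants from one restart up to, but excluding, the next form a *phase*. Apart from its first instant, a phase splits into *cycles* of at most $N$ instants. If $a$ is the instant preceding a cycle, called its *anchor*, then throughout the cycle

$$G_t=\{p^a,g^{a+1},\dots,g^t\}.\tag{2}$$

It is convenient to work with $w^t=p^t/\|p^t\|^2$. This vector is the solution of least norm of the system

$$g\cdot w\ge1,\qquad g\in G_t.\tag{3}$$

Indeed, $w^t$ satisfies (3), and every solution satisfies $p^t\cdot w\ge1$.

We shall use three elementary properties. First,

$$g^t\cdot w^t=1,\qquad\text{and hence}\qquad\lambda_t\ge0.\tag{4}$$

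This is clear at a restart. At any other instant, $g^t\cdot w^t>1$ would force $g^t$ to have zero weight in $p^t$. Then $p^t\in\operatorname{co}G_{t-1}$ and $\|p^t\|\le\|p^{t-1}\|$, so $p^t=p^{t-1}$. This contradicts $g^t\cdot p^{t-1}=0$.

Second, if $t$ is not a restart instant, then $\operatorname{co}G_t$ contains the orthogonal vectors $p^{t-1}$ and $g^t$. Therefore

$$\|w^t\|^2\ge\|w^{t-1}\|^2+\|g^t\|^{-2}.\tag{5}$$

Subgradients are bounded on the initial level set. Hence every phase is finite, and a run that does not stop has infinitely many restarts.

Third, (2) and (3) give $w^t\cdot w^a\ge\|w^a\|^2$ in a cycle with anchor $a$, so

$$\|w^t-w^a\|^2\le\|w^t\|^2-\|w^a\|^2.\tag{6}$$

Let $\phi_0,\dots,\phi_m$ be the pieces active at $x^\star$, and put $d^i=\nabla\phi_i(x^\star)$. We call problem (1) *regular* if the following conditions hold.

**R1.** The vectors $d^0,\dots,d^m$ are affinely independent.

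**R2.** There are $\pi_i>0$ with $\sum_{i=0}^m\pi_i=1$ and $\sum_{i=0}^m\pi_id^i=0$.

**R3.** $1\le m<n$.

As in [12], put $V=\operatorname{span}\{d^0,\dots,d^m\}$ and $U=V^\perp$. Then $\dim V=m$ and $U\ne\{0\}$. The subscripts $U$ and $V$ denote orthogonal projections. The *ridge* is the set

$$M=\{x:\phi_0(x)=\dots=\phi_m(x)=f(x)\}.$$

Near $x^\star$ it is a manifold of codimension $m$, with tangent space $U$ at $x^\star$.

We shall also consider perturbed pieces $\phi_i+\psi_i$ with $\psi_i\in C^2(E)$. Let $\|\psi\|$ be the largest of the supremum norms of the functions $\psi_i$, their gradients and their Hessians. The collections with $\|\psi\|<\infty$ form a Banach space.

**Lemma 1.** *For a regular problem there are positive constants $\mu,K,\bar\varepsilon$ and $\gamma\le1\le L$ with the following properties. The function $f$ is $\mu$-strongly convex. For $x\in S=\{f\le f_\star+\bar\varepsilon\}$ and $g\in\partial f(x)$,*

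$$\|g\|\le L,\qquad\|g_U\|\le K\|x-x^\star\|,\tag{7}$$

$$f(x)-f_\star\ge\gamma\|(x-x^\star)_V\|,\qquad f(x)-f_\star\ge\frac\mu2\|x-x^\star\|^2.\tag{8}$$

*For every $x\in S$ there is $y\in M$ with $y_U=x_U$ such that*

$$f(y+z)-f(y)\ge\gamma\|z_V\|-\gamma\|z_U\|\qquad\text{for all }z\in E.\tag{9}$$

*Moreover, for some $\eta_0>0$, all perturbed problems with $\|\psi\|<\eta_0$ are regular with the same $m$. The constants can be chosen common to these problems, each taken with its own $x^\star,U,V,M$.*

**Proof.** By R1 and R2, the simplex $\operatorname{co}\{d^i\}$ contains the ball of $V$ with center $0$ and some radius $2\gamma\le2$. Thus $\max_i d^i\cdot z\ge2\gamma\|z_V\|$. Together with strong convexity, this gives (8).

In a small ball about $x^\star$, only the pieces with $i\le m$ can be active, and $\|\nabla\phi_i(x)-d^i\|\le K\|x-x^\star\|\le\gamma$. For small $\bar\varepsilon$ this ball contains $S$, which gives (7).

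The derivative at $x^\star$ of the map $(\phi_i-\phi_0)_{i=1}^m$, restricted to $V$, has an inverse of norm at most $1/(2\gamma)$. After a further reduction of $\bar\varepsilon$, the implicit function theorem gives a point $y\in M$ in the same ball with $y_U=x_U$. Then

$$f(y+z)-f(y)\ge\max_{i\le m}\nabla\phi_i(y)\cdot z\ge2\gamma\|z_V\|-\gamma\|z\|,$$

which implies (9).

Small perturbations preserve strong convexity, and so the minimizer depends continuously on $\psi$. The pieces with $i>m$ remain inactive in a fixed ball. The other gradients at the new minimizer are close to the $d^i$, and their convex hull contains $0$. Hence they are affinely independent and the barycentric coordinates of $0$ are close to the $\pi_i$. In particular, all $m+1$ pieces remain active. The preceding argument used only this fixed ball, bounds for two derivatives on it, the modulus of convexity and the radius $2\gamma$. All of these can be chosen uniformly. ∎

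Apply (9) with $z=x-y\in V$ and use $g\cdot(x-y)\ge f(x)-f(y)$. This gives

$$\|g\|\ge\gamma\qquad\text{for }x\in S\setminus M,\ g\in\partial f(x).\tag{10}$$

## 3. STALLING AFTER A RESTART

For a restart instant $s$ with $x^s\ne x^\star$, put

$$\rho_s=\|x^s-x^\star\|,\qquad\theta_s=\|(x^s-x^\star)_U\|/\rho_s.$$

**Theorem 1.** *Let problem (1) be regular. There is $A>1$, depending only on the constants of Lemma 1, such that the following holds for all $N$, all $\{\delta_r\}$ and all admissible choices of subgradients. Suppose that $s$ is a restart instant, $\varepsilon_s\le\bar\varepsilon$, and $x^t\notin M$ for $t\ge s$. Then*

$$\|(x^t-x^s)_U\|\le\frac12\|(x^s-x^\star)_U\|\qquad\text{for}\quad s\le t\le s+\frac{\theta_sA^{-N}}{\varepsilon_s},\tag{11}$$

*and*

$$\sum_{t\ge s}\varepsilon_t\ge\theta_s^2A^{-N}.\tag{12}$$

The interval in (11) may contain any number of further restarts. The right side of (12) does not involve $\varepsilon_s$, and this is what will produce divergent series.

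Dividing $f$ and the thresholds by $L\ge1$ does not change the iterates. The bounds (11) and (12) for $f/L$ imply those for $f$. We therefore assume $L=1$ in this section, and put

$$B=(3/\gamma)^N,\qquad W_0=12NB/\gamma,\qquad H=BW_0.$$

The first lemma says that, up to a constant, the packet does no better than (5) guarantees.

**Lemma 2.** *Let $s$ be a restart instant and let $t\ge s$ lie in the same phase. Suppose that $x^j\in S\setminus M$ and $\|g^j_U\|\le\sigma$ for $s\le j\le t$, and that $8NH\sigma\sqrt{t-s+1}\le1$. Then*

$$\|w^j\|^2\le H^2(j-s+1)\quad(s\le j\le t),\qquad\|w^j-w^{j-1}\|\le2H\quad(s<j\le t).\tag{13}$$

**Proof.** By (10), $\|w^s\|\le1/\gamma\le H$. For $j>s$, the vector $(1+1/\gamma)w^{j-1}+g^j/\|g^j\|^2$ satisfies (3) for the packet $G_j$. Since $\|w^{j-1}\|\ge1$, it follows that

$$\|w^j\|\le(3/\gamma)\|w^{j-1}\|.\tag{14}$$

Put $\beta_k=(3/\gamma)^k-1$. Let $j$ lie in a cycle with anchor $a$, and write $W=\|w^a\|$. We prove by induction on $j$ that

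$$\|w^j\|^2-W^2\le\begin{cases}H^2,&W\le W_0,\\ \beta_{j-a}^2,&W>W_0.\end{cases}\tag{15}$$

Since $\beta_{j-a}\le H$, summing (15) over the cycles gives the first bound in (13). The second bound then follows from (6) and (15).

If $W\le W_0$, then (14) gives $\|w^j\|\le BW_0=H$. So let $W>W_0$, and put $\beta=\beta_{j-a-1}$. The induction hypothesis, together with (5) and (6), gives

$$\|w^i-w^a\|\le\beta,\qquad\|w^i\|\ge W,\qquad\sigma\|w^i\|\le\frac1{8N}\qquad(a\le i<j).\tag{16}$$

We shall construct a solution of (3) close to $w^a$.

*Localization of the iterates.* Let $y\in M$ be the point that Lemma 1 assigns to $x^a$, and put

$$\Delta=f(x^a)-f(y)\ge\gamma\|x^a-y\|>0,\qquad R=\max_{a\le i\le j}\|x^i-y\|.$$

Each step $x^{i+1}-x^i$ with $a\le i<j$ has length at most $2R$. The vector $p^i$ is a convex combination of $g^s,\dots,g^i$, so $\|p^i_U\|\le\sigma$. Hence the $U$-component of the step has norm at most $2R\sigma\|w^i\|\le R/(4N)$. Since $y_U=x^a_U$, we obtain $\|(x^i-y)_U\|\le R/4$ for $a\le i\le j$.

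The method is monotone, so (9) gives $\|(x^i-y)_V\|\le\Delta/\gamma+R/4$. Adding the two components yields

$$R\le2\Delta/\gamma.\tag{17}$$

*A common direction for the new subgradients.* Let $e=w^a/W$, let $\Pi$ be the projection onto $e^\perp$, and put $\xi=\Pi(x^a-y)$. Then $\|\xi\|\le\Delta/\gamma$. Fix $i$ with $a<i\le j$.

By (4) and the subgradient inequality, the step from $x^k$, $a\le k<j$, decreases $f$ by at most $\|x^{k+1}-x^k\|/\|w^k\|\le2R/W$. Therefore

$$g^i\cdot(x^i-y)\ge f(x^i)-f(y)\ge\Delta-2NR/W.$$

By (16), $\|\Pi w^k\|/\|w^k\|\le\beta/W$ for the same $k$. Therefore

$$\|\Pi(x^i-x^a)\|\le2NR\beta/W.$$

The orthogonality required in Step 2 gives

$$|g^i\cdot w^a|=|g^i\cdot(w^a-w^{i-1})|\le\beta.\tag{18}$$

Take the scalar product of $g^i$ with the identity

$$\xi=(x^i-y)-\Pi(x^i-x^a)-\big(e\cdot(x^i-y)\big)e.$$

The three estimates above, (17), and the inequality $1+\beta\le B$ give

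$$g^i\cdot\xi\ge\Delta-\frac{(2N+2N\beta+\beta)R}{W}\ge\Delta-\frac{6NB\Delta}{\gamma W}\ge\frac\Delta2.\tag{19}$$

*Completion of the induction.* Put $w=w^a+2(1+\beta)\xi/\Delta$. Then $p^a\cdot w=1$. By (18) and (19), $g^i\cdot w\ge1$ for $a<i\le j$. Thus $w$ solves (3) for the packet (2). Since $\xi\perp w^a$,

$$\|w^j\|^2\le\|w\|^2\le W^2+\big(2(1+\beta)/\gamma\big)^2.$$

Finally, $2(1+\beta)/\gamma\le3(1+\beta)/\gamma-1=\beta_{j-a}$. This proves (15). ∎

The quantity $\Delta$ cancels in this argument. Hence (13) is uniform however close the iterates come to the ridge.

For $N=1$ we have $w^t=\sum_{j=s}^tg^j/\|g^j\|^2$. This is the Fletcher–Reeves direction, and (5) is then an equality. Under the assumptions of Lemma 2, the norm $\|p^t\|$ thus has the same order $(t-s+1)^{-1/2}$ for every fixed $N$ as it has for $N=1$.

The next lemma bounds the steps by summation by parts. Related weighted sums are used for smooth conjugate gradients in [13], following Nemirovsky and Yudin.

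**Lemma 3.** *Let $s$ be a restart instant and $k\ge1$. Suppose that $x^j\in S\setminus M$ and $\|g^j_U\|\le\sigma$ for $s\le j<s+k$, and that $8NH\sigma\sqrt k\le1$. Then*

$$\|(x^{s+k}-x^s)_U\|\le\frac{8H\sigma}{\gamma}\sum_{j=s}^{s+k-1}\varepsilon_j.\tag{20}$$

**Proof.** The restarts divide $[s,s+k-1]$ into intervals $[s',t']$, and Lemma 2 applies to each of them. On such an interval, $\|p^j_U\|/\|p^j\|\le\sigma\|w^j\|\le1/8$. Therefore

$$w^j\cdot(x^j-x^{j+1})_V=\lambda_j\|p^j_V\|^2/\|p^j\|^2\ge\lambda_j/2.$$

Sum by parts, reading $w^{s'-1}$ as zero. By (13), (8) and monotonicity,

$$\frac12\sum_{j=s'}^{t'}\lambda_j\le\sum_{j=s'}^{t'}(w^j-w^{j-1})\cdot(x^j-x^{t'+1})_V\le\sum_{j=s'}^{t'}2H\,\frac{2\varepsilon_j}{\gamma}.$$

It remains to add these inequalities over the intervals and use $\|(x^{j+1}-x^j)_U\|\le\sigma\lambda_j$. ∎

**Proof of Theorem 1.** Write $\rho=\rho_s$ and $\theta=\theta_s$. We may assume $\theta>0$. Let $k\ge1$ be the first integer with $\|(x^{s+k}-x^s)_U\|>\theta\rho/2$. By (8),

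$$\varepsilon_t\ge\mu\theta^2\rho^2/8\qquad(s\le t<s+k).\tag{21}$$

If there is no such $k$, then (21) holds for all $t\ge s$ and both assertions follow.

Since $L=1$, we have $\varepsilon_s\le\rho$. For $s\le t<s+k$, it follows from (8) that $\|x^t-x^\star\|\le3\rho/2+\rho/\gamma\le3\rho/\gamma$. Hence (7) gives

$$\|g^t_U\|\le\sigma:=3K\rho/\gamma.\tag{22}$$

Either the last hypothesis of Lemma 3 fails, or (20) holds. Accordingly,

$$k>\frac{c_1}{\rho^2}\quad\text{or}\quad\sum_{t=s}^{s+k-1}\varepsilon_t>c_2\theta,\qquad c_1=\Big(\frac{\gamma}{24NHK}\Big)^2,\quad c_2=\frac{\gamma^2}{48HK}.$$

In the first case, (8) gives $k>c_1\mu/(2\varepsilon_s)$, and (21) shows that the sum is at least $c_1\mu\theta^2/8$. In the second case, monotonicity gives $k>c_2\theta/\varepsilon_s$.

Put $c=\min\{c_1\mu/8,c_2\}$. In both cases $k>c\theta/\varepsilon_s$ and $\sum_{t\ge s}\varepsilon_t\ge c\theta^2$. Since $H=(12N/\gamma)(3/\gamma)^{2N}$, we have $c\ge A^{-N}$ for some $A$ independent of $N$. ∎

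The tails of a convergent series tend to zero, so (12) has the following consequence.

**Corollary 1.** *Suppose that a run on a regular problem has $\sum_t\varepsilon_t<\infty$, as it does under linear convergence. Then either $x^t\in M$ for infinitely many $t$, or $\theta_s\to0$ along the restart instants.*

For $m=1$ the first alternative is natural, since an exact line search often stops on a kink. For $m\ge2$ it requires a line to meet a manifold of codimension at least two.

A weaker form of stalling holds even for runs that do meet the ridge. If the oracle returns gradients of active pieces, the dichotomy procedure of [3] produces a convex combination of at most two such gradients. The next statement covers this case.

**Proposition 1.** *Let the problem be regular with $m\ge2$, and let every $g^t$ be a convex combination of gradients of at most two active pieces. There are $c,C,\bar\rho>0$, independent of $N$ and $\{\delta_r\}$, such that after every restart with $0<\rho_s\le\bar\rho$,*

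$$\|(x^t-x^s)_U\|\le C\rho_s^{3/2}\qquad\text{for}\quad s\le t\le s+c\ln(1/\rho_s).$$

**Proof.** Write $\rho=\rho_s$. The edges of the simplex $\operatorname{co}\{d^i\}$ miss the origin. Hence, for small $\rho$, we have $\|g^t\|\ge\gamma'$ for all $t\ge s$, with a fixed $\gamma'\in(0,1]$. The proof of (14) gives $\|w^t\|\le(3/\gamma')^{t-s+1}$, whether or not further restarts occur. Consider those $t$ for which this bound is at most $\rho^{-1/2}$.

As long as the $U$-displacement from $x^s$ has not exceeded $\rho/2$, estimate (22) holds, and $\sigma\|w^t\|\le1/2$ for small $\rho$. Then

$$\|(x^{t+1}-x^t)_U\|\le2\sigma\|w^t\|\,\|(x^{t+1}-x^t)_V\|\le4\sigma\rho\|w^t\|/\gamma.$$

Summing the geometric bounds for $\|w^t\|$ gives a total displacement $O(\rho^{3/2})$. This is less than $\rho/2$ for small $\rho$, which closes the induction. ∎

## 4. SLOW CONVERGENCE ON GENERIC PROBLEMS

We now show that for $m\ge2$ the runs with summable errors are exceptional.

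**Theorem 2.** *Let problem (1) be regular with $m\ge2$. Fix $x^0$, $N$ and $\{\delta_r\}$. The ball $\Psi=\{\|\psi\|<\eta_0\}$ contains a dense $G_\delta$ set of perturbations for which the run on $\max_i(\phi_i+\psi_i)$ is uniquely determined and satisfies $\sum_t\varepsilon_t=\infty$.*

**Proof.** We deal with the two alternatives of Corollary 1 in turn.

*Generic runs miss the ridge.* Call $\psi\in\Psi$ *$T$-simple* if the following conditions hold.

**S1.** Exactly one piece is active at $x^0$.

**S2.** For $1\le t\le T$, at most two pieces are active at $x^t$. If there are two, their gradients are not both orthogonal to $p^{t-1}$.

**S3.** None of the comparisons in Step 1 at the instants $t\le T$ is an equality.

By S1 and S2, the subgradients $g^0,\dots,g^T$ are successively determined uniquely. Since $m+1\ge3$, the points $x^0,\dots,x^T$ miss the ridge. In particular, their subgradients are nonzero, and S3 involves only finitely many comparisons.

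The $T$-simple perturbations form an open set. On this set, the run up to $T$ depends continuously on $\psi$ and its restart instants are locally constant. This follows by induction on $t$. The shortest vector depends continuously on the packet, and the line minimizer is continuous by strong convexity. Inactive pieces stay inactive. Any limit of the perturbed subgradients is admissible in Step 2, and so equals $g^t$.

Density also follows by induction. To obtain S1, subtract a small bump function, positive at $x^0$, from all pieces except one active piece. Next let $\psi$ be $(T-1)$-simple. If $x^T=x^{T-1}$, then S2 holds at $T$, because $g^{T-1}\cdot p^{T-1}>0$.

Otherwise the step strictly decreases the objective, so $x^T$ differs from all earlier iterates. Among the pieces active at $x^T$, select either one with zero slope along $p^{T-1}$, or two with slopes of strictly opposite signs. From every other piece subtract a small bump function that is positive at $x^T$ and vanishes near the earlier iterates. The optimality conditions of the line searches are local, so $x^0,\dots,x^T$ do not change. Now S2 holds at $T$.

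To obtain S3, at $T=0$ as well as later, use a cutoff function to multiply all pieces by $1-\tau$ on an open ball containing these iterates. For small $\tau>0$, every comparison keeps its outcome and becomes strict.

By Baire's theorem, the set $\Psi_0$ of perturbations that are $T$-simple for every $T$ is a dense $G_\delta$ subset of $\Psi$. The function $Z(\psi)=\sum_t\varepsilon_t$ is lower semicontinuous on $\Psi_0$. It suffices to prove that $Z$ is unbounded on the intersection of $\Psi_0$ with every ball in $\Psi$. The sets $\{Z>k\}$, $k=1,2,\dots$, are then open and dense in $\Psi_0$, and their intersection is the required set.

*The normal approach can be destroyed.* Suppose that $Z$ is bounded on the part of $\Psi_0$ in a ball $\{\|\psi-\psi^0\|<2\eta\}\subset\Psi$. Let $\Omega$ consist of those $\psi$ in this ball for which

$$\max_i\|\nabla^2(\psi_i-\psi^0_i)(x^\star_\psi)\|<\eta,\tag{23}$$

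where $x^\star_\psi$ is the minimizer of the perturbed problem. The set $\Omega$ is open and contains $\psi^0$. Put $\bar Z=\sup_{\Omega\cap\Psi_0}Z<\infty$.

Fix a smooth function $\chi$ that equals $1$ for $\|z\|\le1$ and $0$ for $\|z\|\ge2$. Choose $\alpha\in(0,\mu)$ so that the Hessian of $\alpha(e\cdot z)\chi(z)$ has norm at most $\eta/2$ for all $z$ and all unit vectors $e$.

Take any $\psi\in\Omega\cap\Psi_0$, and let $f,x^\star,U,V$ refer to this problem. Corollary 1 gives $\theta_s\to0$ along the restarts, and also $\rho_s\to0$. For a late restart $s$, put $b=\gamma\rho_s/(6L)$. By (8), $\varepsilon_s\ge\gamma\rho_s/2=3Lb$. By (7) and monotonicity, all of $x^0,\dots,x^s$ lie at distance at least $3b$ from $x^\star$.

Choose a unit vector $e\in U$ and add to every piece the function

$$\omega(x)=-\alpha b\,\big(e\cdot(x-x^\star)\big)\,\chi\big((x-x^\star)/b\big).$$

Call the resulting perturbation $\tilde\psi$. The values and gradients of $\omega$ tend uniformly to zero as $s\to\infty$, and its Hessian has norm at most $\eta/2$. For large $s$, the Hessians of $\psi_i-\psi_i^0$ have norm less than $\eta$ on the support of $\omega$, by (23). Hence $\|\tilde\psi-\psi^0\|<2\eta$. The run up to $s$ is unchanged, and $\tilde\psi$ is $s$-simple.

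Let $\tilde x$ minimize $f(x)-\alpha b\,e\cdot x$, so that $\alpha be\in\partial f(\tilde x)$. Strong convexity gives $\|\tilde x-x^\star\|\le\alpha b/\mu<b$. Thus $\omega$ is affine near $\tilde x$, and $\tilde x$ minimizes the convex function $f+\omega$. It also follows that $\tilde\psi\in\Omega$. By (7) and (8),

$$\|\tilde x-x^\star\|\ge\alpha b/K,\qquad\gamma\|(\tilde x-x^\star)_V\|\le f(\tilde x)-f_\star\le\alpha b^2.$$

The new subspace $\tilde V$ is spanned by the differences of the active gradients at $\tilde x$. Hence its projector tends to that of $V$ as $s\to\infty$. Using $\theta_s\to0$, we obtain

$$\|x^s-\tilde x\|\le2\rho_s,\qquad\|(x^s-\tilde x)_{\tilde U}\|\ge\alpha b/K-o(\rho_s).$$

For large $s$, the new value of $\theta_s$ therefore exceeds $\bar\theta=\alpha\gamma/(24KL)$, which depends neither on $s$ nor on $\psi$.

Adding $\omega$ lowers the optimal value by an amount between $0$ and $\alpha b^2$. So the errors up to $s$ do not decrease, and the new $\varepsilon_s$ is less than $\bar\varepsilon$ for large $s$.

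Now approximate $\tilde\psi$ by elements of $\Omega\cap\Psi_0$. For close approximations, $s$ is still a restart instant, with $\theta_s>\bar\theta$ and $\varepsilon_s<\bar\varepsilon$. Their runs miss the ridge, so (12) applies with a common $A$. Passing to the limit gives

$$\bar Z\ge\sum_{t<s}\varepsilon_t(\psi)+\bar\theta^2A^{-N}.$$

Let $s\to\infty$ and then take the supremum over $\psi\in\Omega\cap\Psi_0$. We obtain $\bar Z\ge\bar Z+\bar\theta^2A^{-N}$, a contradiction. ∎

## 5. EXPLICIT EXAMPLES

The generic set in Theorem 2 depends on the parameters of the method. To obtain one function that serves for all parameters, we place the solution at a point that cannot be constructed by ruler and compass. Nonconstructible minimizers are known from Bajaj's work on the Weber problem [14]. Our example uses the two parabolas from the classical duplication of the cube.

Put $\kappa=\sqrt[3]2$. For $v,u\in\mathbb R^2$, define

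$$h(v)=\tfrac12(v_1-2)^2+\tfrac12(v_2-2)^2+\max\{0,\ v_1^2-v_2,\ v_2^2-2v_1\},$$

$$q(u)=\tfrac13|u_1-1|^3+\tfrac16|u_2-1|^3+u_1^2-u_1u_2+\tfrac12u_2^2-u_1-\tfrac12u_2.$$

The three pieces of $h$ are strongly convex quadratics. They all coincide only at $(0,0)$ and at $v^\star=(\kappa,\kappa^2)$. At $v^\star$, the gradients of the two nonzero terms under the maximum are $(2\kappa,-1)$ and $(-2,2\kappa^2)$, with determinant $6$. Furthermore,

$$(\kappa-2,\ \kappa^2-2)+\frac{\kappa^2}{3}(2\kappa,-1)+\frac{3\kappa-2}{6}(-2,2\kappa^2)=0.$$

The two coefficients are $0.529\ldots$ and $0.296\ldots$, so they are positive and their sum is less than one. Thus $v^\star$ minimizes $h$, and R1 and R2 hold.

The function $q$ is of class $C^2$ and strongly convex. For $u_1,u_2\ge1$, its gradient is $(u_1^2-u_2,\ u_2^2/2-u_1)$. Hence its minimizer is also $(\kappa,\kappa^2)$. It follows that

$$f_1(v,u)=h(v)+\tfrac12u^2\quad\text{on }\mathbb R^2\times\mathbb R,\qquad f_2(v,u)=h(v)+q(u)\quad\text{on }\mathbb R^2\times\mathbb R^2$$

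define regular problems with $m=2$. In both, $V$ is the space of the variables $v$ and $U$ is the space of the variables $u$.

By the *vertex rule* we mean that $g^0$ is a vertex of $\partial f(x^0)$ and $g^{t+1}$ is a vertex of the polytope $\{g\in\partial f(x^{t+1}):g\cdot p^t=0\}$. The rule matters only when the method leaves a choice.

Call $x^0$ *admissible* if $\kappa$ does not belong to the field $\mathbb Q(x^0)$ generated by its coordinates. All rational points are admissible. So are all points with algebraically independent coordinates, and hence almost all points.

**Theorem 3.** *Let the method use the vertex rule and start at an admissible point $x^0=(v^0,u^0)$. For every $N$ and every $\{\delta_r\}$, the following assertions hold.*

*(a) For $f_2$, we have $\sum_t\varepsilon_t=\infty$.*

*(b) For $f_1$, we have $\sum_t\varepsilon_t=\infty$, unless $u^s=0$ at some restart instant $s$.*

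*(c) There are absolute constants $A>1$ and $\bar\varepsilon>0$ such that, for $f_1$, the conditions $h(v^0)-h(v^\star)\le(u^0)^2/2$ and $\varepsilon_0\le\bar\varepsilon$ imply*

$$\varepsilon_t\ge\varepsilon_0/8\qquad\text{for all}\quad t\le\frac{A^{-N}}{2\varepsilon_0}.\tag{24}$$

**Proof.** Let $F$ be the smallest subfield of $\mathbb R$ that contains $\mathbb Q(x^0)$ and is closed under square roots of positive elements. The degree of every element of $F$ over $\mathbb Q(x^0)$ is a power of two. The polynomial $X^3-2$ has no root in $\mathbb Q(x^0)$ and is therefore irreducible over this field. Hence $\kappa\notin F$.

We claim that all $x^t,g^t,p^t$ have coordinates in $F$. This is clear for $x^0$ and $g^0$. The shortest vector of a polytope is the projection of the origin onto the affine hull of some of its vertices. Thus Step 1 preserves the property. The thresholds affect only which packet is used.

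On the search line, the objective is piecewise polynomial of degree at most three, with coefficients in $F$. Its breakpoints come from the differences of the pieces of $h$ and, for $f_2$, from the functions $u_i-1$. They are therefore roots of nonzero polynomials over $F$ of degree at most two. The line minimizer is either a breakpoint or a root of the derivative of one polynomial piece. This derivative has degree at most two, and it is not the zero polynomial, by strong convexity. Hence $\lambda_t\in F$.

A vertex selected in Step 2 is either an active gradient, or the single point at which a segment between two active gradients meets the hyperplane $g\cdot p^t=0$. So $g^{t+1}$ also has coordinates in $F$, and the claim follows.

Consequently $v^t\ne v^\star$ for all $t$, and the method never stops. Reduce $\bar\varepsilon$ so that $S$ contains no point with $v=(0,0)$. Then no iterate lies in $S\cap M$.

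Let $u^\star$ be the $u$-component of the solution. Both functions are separable, so (7), applied at $(v^\star,u)$, gives $\|g_U\|\le K\|u-u^\star\|$ on $S$. Consider a restart in $S$ with $u^s\ne u^\star$. The proof of (12) used $\rho$ only through (22) and the identity $\theta\rho=\|u^s-u^\star\|$. Both now hold with $\rho=\|u^s-u^\star\|$ and $\theta=1$. Therefore

$$\sum_{t\ge s}\varepsilon_t\ge A^{-N}.\tag{25}$$

If the series of errors converged, all late restarts would lie in $S$, and (25) would force $u^s=u^\star$ at every sufficiently late restart. For $f_2$ this is impossible, since $\kappa\notin F$. This proves (a) and (b).

Under the assumptions of (c), we have $\varepsilon_0\le(u^0)^2$. Since $h$ is $1$-strongly convex, we also have $\|v^0-v^\star\|\le|u^0|$, so that $\theta_0\ge1/2$. By (11), $|u^t|\ge|u^0|/2$ in the range (24). There $\varepsilon_t\ge(u^0)^2/8\ge\varepsilon_0/8$. ∎

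The assumptions of (c) hold at rational points arbitrarily close to the solution. To reduce the error at such a point by a factor greater than eight in $T$ iterations, it is necessary that

$$N\ln A+\ln T>\ln\frac1{2\varepsilon_0}.$$

Thus, on one fixed maximum of three quadratics in $\mathbb R^3$, a bound on $T$ that is polylogarithmic in $1/\varepsilon_0$ requires memory of order at least $\ln(1/\varepsilon_0)$.

The order $1/\varepsilon_s$ in (11) cannot be increased. In the setting of (c), take $\delta_0<|u^0|/2$. As long as $|u^t-u^0|\le|u^0|/2$, every vector of $\operatorname{co}G_t$ has norm at least $|u^0|/2$, so no further restart occurs. By (5), $\|p^t\|^2\le L^2/(t+1)$. Hence $u^t$ leaves this interval within $4L^2/(u^0)^2\le4L^2/\varepsilon_0$ iterations.

## 6. CONCLUSIONS

The convergence theorem of [3] cannot be supplemented by a linear rate, or by a rate $O(t^{-1-\alpha})$ with $\alpha>0$, on the class of regular minimax problems. This holds for every fixed memory size and every sequence of thresholds. With at least three active pieces, such slow convergence is generic in the sense of Theorem 2.

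The methods of [6, 7] show that bounded memory alone is not the obstacle. In our proof, the stall results from combining compression with the requirement that each new subgradient be orthogonal to the search direction. By (18) and (19), the new subgradients of a cycle then lie in a common half-space and cannot cancel one another.

These results do not contradict the computations in [3]. The factor $A^{-N}$ may be so small that the stall is invisible at machine accuracy. We make no claim about the particular runs on `maxquad`.

Two questions remain open. The first is whether the exception $u^s=0$ in Theorem 3(b) can be removed for almost all initial points. The second is whether some choice of thresholds attains the rate $O(1/t)$ on regular problems.
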